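# Landmark Ordinal Embedding on the Line: A Sharp Diophantine Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Landmark methods for ordinal embedding sort $m$ objects by their distance from each of $k$ landmarks and then seek positions that satisfy these rankings. We determine how wrong such positions can be on the line. Take $m$ i.i.d. points whose density on an interval is bounded above and below, and fix $k\ge2$. With high probability, every choice of $k$ landmarks admits an embedding that satisfies all the rankings and has error $\Omega(m^{-1+1/k})$. A matching upper bound holds for a suitable cluster of landmarks near the center. Spreading the landmarks out is provably worse, and farthest-first traversal with any fixed $k$ leaves error $\Omega((m\ln m)^{-1/2})$. The cause is that, by Dirichlet's theorem, the landmarks always lie near an arithmetic progression, which hides a periodic distortion from them.

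## 1. Introduction

Ordinal embedding recovers positions from comparisons of distances. The LLOE method of Anderton & Aslam (2019) works in two phases. Phase One embeds a random subset of $m$ objects: a few landmarks rank the subset, and every member of the subset ranks the landmarks. Phase Two places each remaining object in an intersection of spherical shells around anchors from the subset.

Their accuracy theorem gives error $O(\ln m/m)$ for a fixed dimension and a suitably smooth distribution. Its proof uses the true anchor positions and shell radii, so it takes Phase One to be exact. We ask how far the guarantee extends if Phase One is only known to satisfy all of its triplets.

Already on the line, no bounded number of landmarks preserves the rate. For fixed $k$ and a density bounded above and below, the worst embedding that satisfies every triplet has the following error with high probability.

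| Choice of $k$ landmarks | Error |
|---|---|
| Best possible | $\Theta(m^{-1+1/k})$ |
| Any set of diameter bounded below | $\Omega(m^{-1+1/(k-1)})$ |
| Farthest-first traversal | $\Omega((m\ln m)^{-1/2})$ |

Guaranteeing $O(\ln m/m)$ takes $\Omega(\ln m/\ln\ln m)$ landmarks.

To see the mechanism, suppose that all landmarks are multiples of $1/q$. The map $z\mapsto z+\epsilon\sin(2\pi qz)$ commutes with reflection about each of them. It is increasing when $2\pi q\epsilon<1$, and then it preserves their rankings. General landmarks are only close to such a progression, so the map can reverse many nearly tied comparisons. The main step of our proof repairs all of these at once while moving each point by $O(\ln m/m)$.

## 2. Related Work

Kleindessner & von Luxburg (2014) proved that all distance comparisons determine a dense configuration in the limit. Arias-Castro (2017) obtained rates and showed that a landmark design is consistent when the landmarks themselves become dense. As in those papers, we measure the worst embedding that satisfies the comparisons.

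The closest work is by Ellenberg & Jain (2019), who study all triplets on an interval with gaps at most $\alpha$. They prove error $O(\alpha\ln(1/\alpha))$, and they use progression-free sets to build configurations with error $\Omega(\alpha^{1+\epsilon})$. To our knowledge, no lower bound polynomially larger than the gap size was known for optimally placed landmarks. Ours holds for typical samples. Our upper bound also recovers theirs from only $O(\ln(1/\alpha))$ landmarks.

Jamieson & Nowak (2011) bound the number of queries needed to deduce all triplets. Ghosh et al. (2019) use $O(d)$ landmarks under a known noise model, in which answer probabilities carry metric information. Our comparisons are noiseless.

Several of our tools are classical. We use the extension formula of McShane (1934) and path counting as in first-passage percolation (Kesten, 1986). Measuring by repeated equal steps is the standard-sequence idea of measurement theory (Krantz et al., 1971). Geometric step sizes and lattice covering radii appear in work on the diameter of circulant graphs (Wong & Coppersmith, 1974; Marklof & Strömbergsson, 2013).

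## 3. Landmark Embedding Accuracy

### 3.1. Setting

Let $x=(x_1,\dots,x_m)$ be distinct points of $[0,1]$, and let $\mathcal A\subseteq[m]$ be a set of $k\ge2$ landmarks. An embedding $y\in\mathbb R^m$ is *consistent* if every landmark ranks all points by distance as it does in $x$, and every point ranks the landmarks as it does in $x$. Ties must be preserved. Define

$$\operatorname{dist}(x,y)=\min_{\kappa,\nu\in\mathbb R}\max_u|x_u-\kappa y_u-\nu|,\qquad \operatorname{Err}(x,\mathcal A)=\sup_{y\text{ consistent}}\operatorname{dist}(x,y).$$

We call $x$ *$\alpha$-dense* if every closed subinterval of $[0,1]$ of length $\alpha$ contains a point. A *$\rho$-sample* consists of $m\ge 3$ i.i.d. points whose density on $[0,1]$ lies between $1/\rho$ and $\rho$. It is $\alpha_m$-dense with probability at least $1-1/m$, where $\alpha_m=4\rho\ln m/m$. This follows from a union bound over cells of length $\alpha_m/2$, as in Anderton & Aslam's interval lemma. The positive constants $c,C$ depend at most on $\rho$ and may change between uses.

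### 3.2. Resonance Bounds

Write $\|z\|$ for the distance from $z$ to the nearest integer. For a finite set $T\subset\mathbb R$, define its *resonance* at tolerance $\delta$ by

$$R_\delta(T)=\max_{q\in[2,\infty)}\Big(q+\delta^{-1}\max_{t\in T}\|qt\|\Big)^{-1}.$$

Let $R_\delta(\mathcal A)$ be the resonance of $\{x_a-x_b:a,b\in\mathcal A\}$. It is large when the landmarks lie within $\delta$ of a progression with a long step.

**Theorem 1 (Resonance Lower Bound).** *For a $\rho$-sample, with probability at least $1-3/m$, every set $\mathcal A$ of every size $k\ge2$ satisfies*

$$\operatorname{Err}(x,\mathcal A)\ge ck^{-3}R_{1/m}(\mathcal A)-C\frac{\ln m}{m},\qquad R_{1/m}(\mathcal A)\ge\tfrac1{10}m^{-1+1/k}.$$

*The embedding that witnesses this bound leaves every landmark at its true position and preserves the joint order of all $km$ landmark-to-point distances.*

Since the bound holds for all sets at once, it covers adaptive landmark selection.

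A converse needs a condition on where the landmarks are. For example, if they all lie in $[0,1/3]$, the points beyond $2/3$ can be stretched freely. Let $\mu=(x_{\min}+x_{\max})/2$. Call $\mathcal A$ *centered* if its convex hull contains $\mu$ and has length at most $1/5$.

**Theorem 2 (Resonance Upper Bound).** *If $x$ is $\alpha$-dense and $\mathcal A$ is centered, then $\operatorname{Err}(x,\mathcal A)\le Ck^{3/2}R_\alpha(\mathcal A)$.*

We have $R_{\alpha_m}\le m\alpha_mR_{1/m}$. For a $\rho$-sample and fixed $k$, the two theorems therefore determine the error of each centered set up to a factor $O(\ln m)$ and an additive $O(\ln m/m)$.

### 3.3. The Optimal Rate

The best rate is attained by one landmark at $\mu$ and the others at distances about $m^{-1/k},m^{-2/k},\dots,m^{-(k-1)/k}$ from it.

**Theorem 3 (Optimal Rate).**

*(a) Fix $k\ge2$. For a $\rho$-sample and large $m$, with probability at least $1-4/m$,*

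$$ck^{-3}\,m^{-1+1/k}\ \le\ \min_{|\mathcal A|=k}\operatorname{Err}(x,\mathcal A)\ \le\ Ck\,m^{-1+1/k}.$$

*(b) If $2\le k\le\frac15\log_2(1/\alpha)$, every $\alpha$-dense $x$ has $k$ landmarks with $\operatorname{Err}(x,\mathcal A)\le Ck\alpha^{1-1/k}$.*

*(c) Fix $k\ge2$ and let $\alpha$ be small. Any deterministic algorithm that only compares distances to at most $k$ adaptively chosen landmarks has error at least $ck^{-3}\alpha^{1-1/k}$ on some $\alpha$-dense input.*

**Corollary 1.** *Fix $B>0$. For a $\rho$-sample, with high probability, $\operatorname{Err}(x,\mathcal A)\le(\ln m)^B/m$ requires $k=\Omega(\ln m/\ln\ln m)$. If $B\ge3$, then $O(\ln m/\ln\ln m)$ suitably placed landmarks suffice.*

### 3.4. The Cost of Spreading Landmarks

Farthest-first traversal (Gonzalez, 1985) repeatedly adds the point whose true distance from the current set is largest. LLOE chooses its anchors by this rule. On the line the rule bisects intervals, which produces strong resonance.

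**Theorem 4 (Spread Landmarks).** *Let $x$ be a $\rho$-sample with $m$ large.*

*(a) Fix $k\ge2$ and $w>0$. With probability at least $1-3/m$, every set of $k$ landmarks of diameter at least $w$ has $\operatorname{Err}\ge cwk^{-3}m^{-1+1/(k-1)}$. If $k\ge3$, then on the same event some set of diameter at least $1/20$ has $\operatorname{Err}=O_k(\alpha_m^{1-1/(k-1)})$.*

*(b) With probability at least $1-3/m$, for every starting point and every $2\le k\le m^{1/10}$, the first $k$ farthest-first landmarks have $\operatorname{Err}\ge ck^{-9/2}(m\ln m)^{-1/2}$.*

*(c) Fix $k\ge2$ and $\delta>0$. If the traversal starts at the leftmost point, then with probability at least $1-\delta$, $\operatorname{Err}$ exceeds a positive constant depending only on $k,\delta,\rho$.*

Thus farthest-first traversal needs polynomially many landmarks to guarantee error $(\ln m)^3/m$, while $O(\ln m/\ln\ln m)$ well-placed ones suffice.

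## 4. Conclusion

On the line, the accuracy that landmark rankings can certify is governed by the arithmetic of the landmark positions.

The obstruction also occurs for full-dimensional data under the maximum norm. For $m$ uniform points in $[0,1]^d$, apply Theorem 1 to their $dm$ coordinates and the $dk$ landmark coordinates. For fixed $d$ and $k\ge2$, this moves some point by $\Omega(m^{-1+1/(dk)})$ while fixing the landmarks and the order of all $\ell_\infty$ distances to them.

We make no claim about full-dimensional Euclidean data with $d\ge2$. Our lower bounds concern the worst consistent embedding and deterministic worst-case algorithms, so they leave open whether randomization or knowledge of the density helps to select a better embedding. Our upper bounds exhibit good landmarks and do not count the comparisons needed to find them.

## A. Proofs

**Notation Guide**

- $x_u$ is a true position and $y_u$ is an embedded position.
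- $a,b$ index landmarks, and $o$ is the leftmost landmark.
- $\eta(q)=\max_{a,b\in\mathcal A}\|q(x_a-x_b)\|$.
- $|I|$ is the length of an interval $I$.

We use three published results.

- **Dirichlet's theorem** (Schmidt, 1980, Ch. II). For reals $\theta_1,\dots,\theta_n$ and an integer $N\ge1$, some integer $1\le j\le N^n$ has $\max_i\|j\theta_i\|\le1/N$.
- **Badly approximable vectors** (Perron; see the same chapter). For each $n\ge1$ there are distinct $\theta_1,\dots,\theta_n\in(0,1)$ and $c_n>0$ with $\max_i\|j\theta_i\|\ge c_nj^{-1/n}$ for all integers $j\ge1$.
- **Transference** (Banaszczyk, 1993). For a full-rank lattice in $\mathbb R^r$, the Euclidean covering radius times the length of the shortest nonzero dual vector is at most $r/2$.

### A.1. Undetectable Distortions

A *signed point* is a pair $p=(u,\sigma)$ with $u\in[m]$ and $\sigma=\pm1$. Write $-p=(u,-\sigma)$. For $p=(u,\sigma)$ and $p'=(v,\tau)$, consider the quantities

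$$\sigma(x_u-x_a)-\tau(x_v-x_b),\qquad a,b\in\mathcal A.\tag{1}$$

Their signs determine all comparisons between landmark distances, because $P^2-Q^2=(P-Q)(P+Q)$. Form the complete graph on the signed points, and give the edge $pp'$ the weight $\omega(p,p')$ equal to the least absolute value in (1).

Individual weights can be tiny. Our first lemma shows that long paths are nevertheless heavy. Put $s=1/(180\rho k^3m)$.

**Lemma 1 (Path Weight Bound).** *Let $x_1,\dots,x_m$ be independent, with densities whose sum is at most $\rho m$, where $m\ge3$. With probability at least $1-2/m$, for every $\mathcal A$ of every size $k\ge2$, every simple path with $L$ edges and total weight $W$ satisfies*

$$L\le 2W/s+8k\ln m.$$

*Proof of Lemma 1.* Fix $\mathcal A$ and the index $u_0$ at which the path starts. Let $\mathcal B=\mathcal A\cup\{u_0\}$, and condition on the positions of the points in $\mathcal B$. Define

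$$Z(u)=\{x_b\pm(x_u-x_a):a,b\in\mathcal A\},\qquad Z(\mathcal B)=\bigcup_{u\in\mathcal B}Z(u).$$

Each of these sets has at most $2k^2(k+1)\le3k^3$ elements. An edge from index $u$ to index $v$ weighs at least the distance from $x_v$ to $Z(u)$.

Suppose the path visits $F$ indices outside $\mathcal B$. For each of them, keep the edge by which it is first entered, and contract $\mathcal B$ to a root. This gives a rooted tree with $F$ other vertices. Define its cost as the sum, over these vertices $v$, of the distance from $x_v$ to $Z(\text{parent of }v)$. The cost is at most $W$.

We bound the expected number of such trees of cost at most $Fs$. There are at most $4^F$ plane tree shapes. For each shape there are at most $(3k^3)^F$ ways to specify which element of $Z(\text{parent})$ each vertex is compared with. Given these choices, the map from the $F$ positions to the $F$ signed differences is affine and triangular with unit diagonal. The positions whose differences have $\ell_1$ norm at most $Fs$ therefore have volume at most $(2Fs)^F/F!$. Their joint density, summed over all labelings by distinct indices, is at most $(\rho m)^F$. The expected number is thus at most

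$$(12k^3\rho m)^F\frac{(2Fs)^F}{F!}\le(24e\rho k^3ms)^F\le e^{-F}.$$

Sum over $F\ge(k+3)\ln m$, over at most $m^{k+1}$ choices of $(\mathcal A,u_0)$, and over $k\le m$. The total is at most $2/m$. Outside an event of that probability, every path has $F\le W/s+(k+3)\ln m$. A simple path uses each index at most twice, so $L\le2(F+k+1)$. The claim follows. $\square$

**Lemma 2 (Exact Repair).** *Suppose $x$ is $\alpha$-dense and satisfies the conclusion of Lemma 1. For $q\ge2$, put*

$$\epsilon=\frac1{4\pi(q+4\eta(q)/s)},\qquad\lambda=2ks\ln m.$$

*There is a $y$ with $y_a=x_a$ for all $a\in\mathcal A$ such that replacing $x$ by $y$ multiplies each quantity (1) by a factor in $[1/2,3/2]$, and*

$$\operatorname{dist}(x,y)\ge\epsilon/2-2\alpha-\lambda.$$

*Proof of Lemma 2.* Write $\eta=\eta(q)$. We aim for the displacement

$$h(u,\sigma)=\epsilon\sin\big(2\pi q\sigma(x_u-x_o)\big),$$

which is odd under $p\mapsto-p$. Replacing $o$ by another landmark changes $h$ by at most $2\pi\epsilon\eta$. Using the two landmarks that attain $\omega(p,p')$, we obtain

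$$|h(p)-h(p')|\le2\pi\epsilon\big(q\,\omega(p,p')+2\eta\big).$$

Let $D$ be the shortest-path distance in the graph. Sum this inequality along a simple shortest path and apply Lemma 1. Since $\epsilon\eta\le s/(16\pi)$,

$$|h(p)-h(p')|\le2\pi\epsilon(q+4\eta/s)D(p,p')+32\pi\epsilon\eta k\ln m\le\tfrac12D(p,p')+\lambda.$$

We remove the additive term, restore oddness, and then fix the landmarks:

$$h_1(p)=\min_{p'}\big(h(p')+\tfrac12D(p,p')\big),\qquad h_2(p)=\tfrac12\big(h_1(p)-h_1(-p)\big),$$

$$h_3=\operatorname{sign}(h_2)\max(|h_2|-\lambda,0).$$

The function $h_1$ is $\frac12$-Lipschitz for $D$ and satisfies $h-\lambda\le h_1\le h$. Because $D(-p,-p')=D(p,p')$, the function $h_2$ is odd, $\frac12$-Lipschitz and within $\lambda/2$ of $h$. Hence $h_3$ is odd, $\frac12$-Lipschitz and within $3\lambda/2$ of $h$. At a landmark, $|h|\le2\pi\epsilon\eta\le s/8\le\lambda/2$, so $h_3$ vanishes there.

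Set $y_u=x_u+h_3(u,1)$. The quantity (1) changes by $h_3(p)-h_3(p')$, which is at most $\omega(p,p')/2$ in absolute value. This proves the claim about factors. Taking $a=b$ and $\sigma=\tau$ shows that each $x_u-x_v$ is also multiplied by a factor in $[1/2,3/2]$.

It remains to bound $E=\operatorname{dist}(x,y)$. As $\epsilon<1/16$, we may assume $\alpha\le1/4$ and $E\le1/16$. Then $x$ has diameter $\ell\ge1/2$ and $y$ has diameter at most $3\ell/2$. The optimal scale $\kappa$ satisfies $|\kappa|\cdot3\ell/2\ge\ell-2E$, so $|\kappa|\ge1/2$.

Since $q\ge2$, the sine has three consecutive extrema in $[0,1]$. Choose a point within $\alpha$ of each. The second difference of their $x$-positions is at most $4\alpha$ in absolute value. The map $z\mapsto z+\epsilon\sin(2\pi q(z-x_o))$ is $\frac32$-Lipschitz, so the second difference of their $y$-positions is at least $4\epsilon-6\alpha-6\lambda$ in absolute value. Therefore $4E\ge\frac12(4\epsilon-6\alpha-6\lambda)-4\alpha$. $\square$

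*Proof of Theorem 1.* With probability at least $1-3/m$, the sample is $\alpha_m$-dense and satisfies Lemma 1. Apply Lemma 2 at the $q$ that attains $R_{1/m}(\mathcal A)$. Then $\epsilon\ge R_{1/m}(\mathcal A)/(2880\pi\rho k^3)$ and $\lambda\le\ln m/m$. All signs in (1) are preserved, so $y$ is consistent and has the stated properties.

For the second inequality, apply Dirichlet's theorem to the $k-1$ numbers $x_a-x_o$, $a\ne o$, with $N=\lfloor m^{1/k}\rfloor$. Taking $q=2j$ gives

$$q+m\eta(q)\le2N^{k-1}+4m/N\le10m^{1-1/k}.\qquad\square$$

### A.2. Rulers from Pairs of Landmarks

In this subsection $x$ is $\alpha$-dense with $\alpha\le1/100$, and $y$ is consistent.

We first check that $y$ has the same left-to-right order as $x$, up to reflection. Choose landmarks with $x_a<x_b$, and reflect $y$ so that $y_a<y_b$. Each point lies on the same side of their midpoint in $x$ and in $y$. The ranking from $b$ orders the points on the left, and the ranking from $a$ orders those on the right, so the orders agree. Factoring $(x_u-x_a)^2-(x_v-x_a)^2$ now shows that

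$$\operatorname{sign}(x_u+x_v-2x_a)=\operatorname{sign}(y_u+y_v-2y_a)\tag{2}$$

for every landmark $a$ and all $u,v$. The case $u=v$ follows directly from the order.

Let $I=[x_{\min},x_{\max}]$ and $J=[y_{\min},y_{\max}]$, so that $|I|\ge0.98$. Let $\varphi:J\to I$ be the increasing piecewise linear map with $\varphi(y_u)=x_u$. For $w\in J$, choose consecutive points $u,u'$ with $w\in[y_u,y_{u'}]$, and let $\Gamma(w)=[x_u,x_{u'}]$ be the corresponding gap.

Suppose $w,w'\in J$ and $w+w'=2y_a$. Applying (2) to the two left endpoints and to the two right endpoints gives

$$2x_a\in\Gamma(w)+\Gamma(w'),\qquad|\varphi(w)+\varphi(w')-2x_a|\le|\Gamma(w)|+|\Gamma(w')|.\tag{3}$$

Call $t>0$ a *$\gamma$-ruler* if there is a $t'\in(0,|J|]$ such that

$$|\varphi(w+t')-\varphi(w)-t|\le\gamma\qquad\text{whenever }w,\,w+t'\in J.$$

**Lemma 3 (Two Reflections).** *If landmarks $a,b$ satisfy $x_a\le\mu\le x_b$ and $0<x_b-x_a\le1/5$, then $t=2(x_b-x_a)$ is a $4\alpha$-ruler, with $t'=2(y_b-y_a)$.*

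*Proof of Lemma 3.* Landmark $a$ is closer to $b$ than to the leftmost point, so $t'\le|J|$. By (2), $2y_a\le y_{\min}+y_{\max}\le2y_b$. Hence, whenever $w,w+t'\in J$, the point

$$w'=2y_a-w=2y_b-(w+t')$$

lies in $J$. Apply (3) to $(w,w')$ at $a$ and to $(w+t',w')$ at $b$, and subtract. $\square$

The next lemma turns a set of rulers into a bound on the embedding error.

**Lemma 4 (Ruler Error Bound).** *Let $T$ consist of $\gamma$-rulers $2/5\ge t_1\ge\dots\ge t_r$.*

*(a) We have $\operatorname{dist}(x,y)\le Cr^{3/2}R_\gamma(T)$.*

*(b) Put $t_0=1$. If $t_r\ge8\gamma$ and $t_{i-1}\le Mt_i$ for $1\le i\le r$, then $\operatorname{dist}(x,y)\le C(rM\gamma+t_r)$.*

*Proof of Lemma 4.* Taking $q=2$ shows that $R:=R_\gamma(T)\ge1/(2+2t_1/\gamma)$. Since $\operatorname{dist}(x,y)\le1/2$ always, we may assume $\gamma\le1/100$ and $t_1\ge8\gamma$. Then $R\ge\gamma/(3t_1)$.

Each $t_i'$ is at most $|J|/2$. Otherwise two subintervals of length $t_i'$ would cover $J$, giving $|I|\le2t_i+2\gamma<0.98$. Also $t_i'\le2t_1'$, since otherwise $t_i+\gamma\ge2(t_1-\gamma)$.

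Shift and rescale $y$ so that $y_{\min}=0$ and $t_1'=t_1$. Put $g(w)=\varphi(w)-w$ and $\Delta_i(w)=g(w+t_i')-g(w)$, so that $|\Delta_i-(t_i-t_i')|\le\gamma$. The identity

$$\int_0^{t_1}\Delta_i(w)\,dw=\int_0^{t_i'}\Delta_1(w)\,dw$$

then gives $|t_i-t_i'|\le3\gamma$, and hence $|\Delta_i|\le4\gamma$.

Let $G$ be the $t_1$-periodic function that equals $g$ on $[0,t_1)$. On $J$ we have

$$|g(w)-G(w)|\le\gamma\lfloor w/t_1\rfloor\le2\gamma/t_1,$$

where the last step uses $\lfloor w/t_1\rfloor(t_1-\gamma)\le1$. Reducing arguments modulo $t_1$ and using the monotonicity of $\varphi$, we obtain, for all real $w$ and all $z\ge0$,

$$|G(w+t_i')-G(w)|\le6\gamma,\qquad G(w+z)\ge G(w)-z-\gamma.$$

Suppose that every real number can be written as

$$\sum_in_it_i'+z,\qquad n_i\in\mathbb Z,\quad0\le z\le H,\quad\gamma\sum_{i\ge2}|n_i|\le H.\tag{4}$$

Then $G(w^*)\ge G(w)-7H-\gamma$ for all $w,w^*$. Since $x_u-y_u=g(y_u)$, it follows that

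$$\operatorname{dist}(x,y)\le7H+3\gamma/t_1.\tag{5}$$

For (b), we have $t_{i-1}'\le3Mt_i'$ for $i\ge2$, and $t_r'\le2t_r$. Successive division with remainder gives (4) with $H=3rM\gamma+2t_r$. As $1/t_1\le M$, inequality (5) proves the claim.

For (a), consider the lattice

$$\Lambda=\Big\{\Big(\sum_in_it_i',\ \gamma n_2,\dots,\gamma n_r\Big):n\in\mathbb Z^r\Big\}.$$

A nonzero dual vector $v=(\xi,\zeta_2,\dots,\zeta_r)$ satisfies $\xi t_1\in\mathbb Z$ and $\xi t_i'+\gamma\zeta_i\in\mathbb Z$ for $i\ge2$. If $\xi=0$, then $|v|\ge1/\gamma\ge1/(3R)$. Otherwise $q=|\xi|\ge1/t_1\ge2$ and $\|qt_i\|\le4\gamma|v|$ for all $i$, so $1/R\le5|v|$.

By transference, $\Lambda$ has covering radius at most $3rR$. Given a real $w$, take a lattice point within $3rR$ of $(w-3rR,0,\dots,0)$. This represents $w$ as in (4) with $H=6r^{3/2}R$. Now apply (5) and $\gamma/t_1\le3R$. $\square$

*Proof of Theorem 2.* If $\alpha>1/100$, then $R_\alpha(\mathcal A)\ge1/52$ and the claim is trivial. Otherwise, pair the two extreme landmarks with each other, and pair every other landmark with an extreme one on the opposite side of $\mu$. Lemma 3 turns these $k-1$ pairs into a collection $T$ of $4\alpha$-rulers.

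Every difference of landmarks is a signed sum of at most three numbers $t/2$ with $t\in T$. Hence $\eta(2q)\le3\max_{t\in T}\|qt\|$, which gives $R_{4\alpha}(T)\le12R_\alpha(\mathcal A)$. Apply Lemma 4(a). $\square$

### A.3. Optimal Landmark Accuracy

Using only $\alpha_m$-density would leave a logarithmic factor in Theorem 3(a). We remove it by showing that $\ln m$ consecutive uses of a ruler cost only a constant times the worst case for one use.

**Lemma 5 (Long Rulers).** *Let $L=\lceil\ln m\rceil$. For an appropriate $\gamma=C\ln m/m\ge4\alpha_m$ and large $m$, a $\rho$-sample has the following property with probability at least $1-1/m$. If the sample is $\alpha_m$-dense, then for every $\mathcal A$, every consistent $y$, and every ruler $t$ from Lemma 3 with $10\alpha_m\le t\le1/(4L)$, the number $Lt$ is a $\gamma$-ruler.*

*Proof of Lemma 5.* We have $Lt'\le|J|$, since otherwise $|I|\le L(t+4\alpha_m)<0.98$. Given $w,w+Lt'\in J$, define $w_0,\dots,w_{2L}$ by

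$$w_{2l}=w+lt',\qquad w_{2l+1}=2y_a-w_{2l}.$$

These points lie in $J$, as in Lemma 3, and consecutive ones sum alternately to $2y_a$ and $2y_b$. With $\Gamma_l=\Gamma(w_l)$, an alternating sum of (3) gives

$$|\varphi(w+Lt')-\varphi(w)-Lt|\le2\sum_{l=0}^{2L}|\Gamma_l|.$$

Among indices of one parity, the values $\varphi(w_l)$ are monotone with steps at least $t-4\alpha_m>\alpha_m$. So no gap occurs more than twice. By (3), $\Gamma_{l-1}+\Gamma_l$ contains $2x_a$ or $2x_b$, according to the parity of $l$. We bound the total length of all gap sequences with these two properties. Neither property involves $y$.

Divide $[0,1]$ into $m$ equal cells. Encode a sequence by the cells of $x_a$ and $x_b$ and, for each $l$, the first cell $i_l$ that $\Gamma_l$ meets and the number $n_l\ge1$ of cells that it meets. If the relevant landmark lies in cell $j$, then

$$2j-n_{l-1}-n_l\le i_{l-1}+i_l\le2j+2.$$

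This leaves at most $5n_{l-1}n_l$ choices of $i_l$ given $i_{l-1}$. Thus at most $m^3\prod_l5n_l^2$ codes share a given sequence $(n_l)$.

Because no gap occurs more than twice, a code specifies at least $\frac12\sum_l(n_l-2)$ distinct cells that must be empty. They are empty with probability at most $\exp(-\sum_l(n_l-2)/(2\rho))$. The probability that some code with $\sum_ln_l\ge S$ occurs is therefore at most

$$m^3e^{-S/(4\rho)}\Big(\sum_{n\ge1}5n^2e^{1/\rho-n/(4\rho)}\Big)^{2L+1}.$$

This is at most $1/m$ for $S=C\ln m$. Finally, $\sum_l|\Gamma_l|\le\sum_ln_l/m$. $\square$

*Proof of Theorem 3.* We first construct the landmarks. Let $x$ be $\alpha$-dense, and let $N\ge32$ satisfy $N^{-(k-1)}\ge32\alpha$. Choose one landmark in $[\mu-\alpha,\mu]$ and one in each interval

$$\big[\mu+\tfrac12N^{-j},\ \mu+\tfrac12N^{-j}+\alpha\big],\qquad j=1,\dots,k-1.$$

For every consistent $y$, Lemma 3 supplies $4\alpha$-rulers $t_j\in[N^{-j},2N^{-j}]$.

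*(b)* Take $N=\alpha^{-1/k}$. Lemma 4(b) with $M=2N$ gives error at most $CkN\alpha=Ck\alpha^{1-1/k}$.

*(a)* The lower bound follows from Theorem 1. For the upper bound, take $\alpha=\alpha_m$ and $N=m^{1/k}$. By Lemma 5, for large $m$,

$$Lt_1>t_1>Lt_2>t_2>\dots>Lt_{k-1}>t_{k-1}$$

are all $\gamma$-rulers with $\gamma=C\ln m/m$. They satisfy Lemma 4(b) with $M=\max(2N/L,L)=2N/L$. The error is at most

$$C\big(kN\gamma/L+N^{-(k-1)}\big)\le Ckm^{-1+1/k}.$$

*(c)* Let $m=\lceil12/\alpha\rceil$, and draw each $x_u$ independently and uniformly from $[(u-1)/m,u/m]$. The result is always $2/m$-dense. Lemma 1 applies with $\rho=1$, so we can fix an outcome $x$ that satisfies its conclusion.

Run the algorithm on $x$, and let $\mathcal A$ be its landmark set, padded to size $k$. As in the proof of Theorem 1, Lemma 2 gives a $y$ with $\operatorname{dist}(x,y)\ge ck^{-3}m^{-1+1/k}$. This $y$ has gaps at most $3/m$ and diameter at least $1/4$. After shifting and rescaling it to span $[0,1]$, it is $\alpha$-dense.

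The algorithm receives the same answers on $x$ and $y$, so it returns the same output. Suppose that output has error at most $E\le1/8$ on both inputs, with optimal scales $\kappa$ for $x$ and $\kappa'$ for $y$. Comparing diameters gives $|\kappa/\kappa'|\le(1+2E)/(1-2E)\le2$. Hence $\operatorname{dist}(x,y)\le3E$, which proves the bound. $\square$

*Proof of Corollary 1.* If $k\le\ln m$ and the error is at most $(\ln m)^B/m$, Theorem 1 gives $m^{1/k}\le C(\ln m)^{B+4}$. This proves necessity. For sufficiency, apply Theorem 3(b) with $\alpha=\alpha_m$ and $k=\lceil\ln m/\ln\ln m\rceil$. The resulting error is $O((\ln m)^3/(m\ln\ln m))$. $\square$

### A.4. Spread Landmark Accuracy

*Proof of Theorem 4.* We work on the event used in the proof of Theorem 1 and write $\alpha=\alpha_m$.

*(a)* Let the landmarks have diameter $w'\ge w$. Apply Dirichlet's theorem to the $k-2$ ratios $(x_a-x_o)/w'$ of the interior landmarks, with $N=\lfloor m^{1/(k-1)}\rfloor$. If $k=2$, take $j=1$. For $q=2j/w'$ we have $\eta(q)\le4/N$, so

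$$R_{1/m}(\mathcal A)\ge\tfrac{w}{10}\,m^{-1+1/(k-1)}.$$

Theorem 1 gives the lower bound.

For the upper bound, take a badly approximable vector $(\theta_1,\dots,\theta_{k-2})$. Choose landmarks within $\alpha$ of the targets $\mu-1/20+\theta/10$, for $\theta\in\{0,\theta_1,\dots,\theta_{k-2},1\}$. For large $m$ they form a centered set of size $k$ and diameter at least $1/20$.

Let $\eta^*(q)$ be the value of $\eta(q)$ for the targets, and let $j$ be an integer nearest to $q/10$. If $j=0$, then $\eta^*(q)\ge1/5$. Otherwise $j\le q$ and $\max_i\|j\theta_i\|\le2\eta^*(q)$. In both cases $\eta^*(q)=\Omega_k(q^{-1/(k-2)})$. Since $\eta(q)\ge\eta^*(q)-2q\alpha$,

$$3\big(q+\eta(q)/\alpha\big)\ge q+\eta^*(q)/\alpha=\Omega_k\big(\alpha^{-(k-2)/(k-1)}\big).$$

Theorem 2 completes this part.

*(b)* For large $m$ we have $k\alpha\le1/6$. Each new landmark is either an extreme sample point or lies within $\alpha/2$ of the midpoint of two adjacent earlier landmarks. Assign depth $0$ to the starting point and to the extreme points. Give every other landmark depth one more than the larger depth of its two neighbors at insertion.

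By induction, adjacent landmarks whose larger depth is $n$ are at most $2^{-n}+\alpha$ apart. A landmark of depth $n\ge1$ is therefore inserted within $2^{-n}+\alpha/2$ of an earlier one. On the other hand, fewer than $k$ landmarks always leave a sample point at distance at least $1/(2k)-\alpha$ from all of them. Thus $2^n\le4k$. Let $M$ be the largest power of two not exceeding $4k$.

Assign ideal positions $0$ and $1$ to the extreme points, and let the starting point, if it is not extreme, have its true position $z$ as its ideal position. Give each other landmark the mean of its neighbors' ideal positions. Every ideal position has the form $(i+i'z)/M$ with integers $0\le i,i'\le M$. The largest distance $\beta$ between a landmark and its ideal position is at most $k\alpha$.

Take $N=\lceil\sqrt{m/(1+2m\beta)}\,\rceil$, choose $1\le j\le N$ with $\|jz\|\le1/N$, and put $q=Mj$. Then $\eta(q)\le M/N+2q\beta$, so

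$$q+m\eta(q)\le MN(1+2m\beta)+Mm/N\le Ck^{3/2}\sqrt{m\ln m}.$$

Apply Theorem 1. Its additive term is negligible for $k\le m^{1/10}$.

*(c)* Now all ideal positions are multiples of $1/M$. For a constant $K$, consider the event that every interval of length $K/m$ in $[0,1]$ lying within $(k+1)K/m$ of such a multiple contains a sample point. This event holds if each of $O(k^2)$ fixed cells of length $K/(2m)$ is occupied. It therefore fails with probability $O(k^2e^{-K/(2\rho)})$, which is at most $\delta/2$ for a suitable $K=K(k,\delta,\rho)$.

On this event, induction shows that the $l$th landmark is within $lK/m$ of its ideal position, so $\beta\le kK/m$. Taking $q=M$ gives $\eta(q)\le2M\beta$, and hence

$$R_{1/m}(\mathcal A)\ge\frac1{M(1+2kK)}.$$

Theorem 1 proves the claim for large $m$. $\square$

## References

Anderton, J. and Aslam, J. Scaling up ordinal embedding: A landmark approach. *ICML*, PMLR 97:282–290, 2019.

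Arias-Castro, E. Some theory for ordinal embedding. *Bernoulli*, 23, 2017.

Banaszczyk, W. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 296, 1993.

Ellenberg, J. S. and Jain, L. Convergence rates for ordinal embedding. arXiv:1904.12994, 2019.

Ghosh, N., Chen, Y., and Yue, Y. Landmark ordinal embedding. *NeurIPS*, 2019.

Gonzalez, T. F. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

Jamieson, K. G. and Nowak, R. D. Low-dimensional embedding using adaptively selected ordinal data. *Allerton*, 2011.

Kesten, H. Aspects of first passage percolation. In *Lecture Notes in Mathematics* 1180. Springer, 1986.

Kleindessner, M. and von Luxburg, U. Uniqueness of ordinal embedding. *COLT*, 2014.

Krantz, D. H., Luce, R. D., Suppes, P., and Tversky, A. *Foundations of Measurement*, Vol. I. Academic Press, 1971.

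Marklof, J. and Strömbergsson, A. Diameters of random circulant graphs. *Combinatorica*, 33, 2013.

McShane, E. J. Extension of range of functions. *Bulletin of the AMS*, 40, 1934.

Schmidt, W. M. *Diophantine Approximation*. Lecture Notes in Mathematics 785. Springer, 1980.

Wong, C. K. and Coppersmith, D. A combinatorial problem related to multimodule memory organizations. *Journal of the ACM*, 21, 1974.
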